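# On Universality Classes of Narrow Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow equivariant network can separate all orbits and still fail to be universal. The known general remedy lets both the depth and the number of channels grow. We show that depth alone is enough, and we determine what networks with a fixed hidden representation approximate.

The main tool is a Stone–Weierstrass theorem for compositions. If a family of maps closed under composition can apply increasing functions entry by entry, then the Lipschitz vector fields along which it can move form an algebra. These fields are therefore determined by their separation power.

For every finite group and suitable monotone activations, it follows that narrow networks approximate exactly the limits of the diffeomorphisms available at infinite width. For invariant outputs, a fixed hidden representation is separation-constrained universal if and only if it contains the visible part of the input representation and one more trivial summand. In particular, for every permutation group of degree $n$, networks with $n+1$ neurons per layer match first-order networks of any width. This is already the minimum without symmetry. Two obstructions survive at every depth: one is governed by the Schwarzian derivative of the activation, and the other constrains Jacobians.

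## 1 Introduction

The expressivity of an equivariant architecture is usually measured by the inputs it can tell apart. Pacini, Santin, Lepri and Trivedi [1] showed that this measure is incomplete. Shallow invariant networks satisfy differential equations that depend on their hidden representation, so models with equal separation power can approximate different functions. The authors asked whether these failures persist in deeper networks.

Pacini et al. [2] proved that sufficient depth removes them when every layer may also have arbitrarily many channels. Spare channels let a network compute two features side by side and multiply them, so the Stone–Weierstrass theorem applies.

Many deep models have no such room. A residual stream has a fixed size, and in a normalizing flow the input fills it. Symmetry adds to the difficulty, since the weights cannot address a single neuron within an orbit.

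We show that composition produces products without any spare neuron. Suppose that a network can move its state along two vector fields. After both are modulated by fast entry-wise oscillations, their commutator converges to their entry-wise product. The argument uses no property of the group, and its estimates do not depend on the size of the input.

Our contributions are the following.

- We prove a Stone–Weierstrass theorem for compositions (Theorems 9 and 10). It applies to restricted filters, message passing and attention.
- We characterize the universality classes of narrow networks for every finite group (Theorem 12).
- We give a necessary and sufficient condition on a fixed hidden representation for separation-constrained universality (Theorem 13).
- We exhibit two failures that no depth removes (Propositions 14 and 15).
- We derive universality theorems that hold for all input sizes at once (Corollaries 17 and 18).

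## 2 Related Work

Without symmetry, ReLU networks of width $n+1$ are universal on $\mathbb R^n$ [3], and width $n$ is insufficient for monotone activations [4]. Kidger and Lyons [5] treat general activations with a few more neurons. Duan et al. [6] and Hwang [7] relate narrow leaky ReLU networks to flows and diffeomorphisms. These constructions act on individual coordinates, which equivariant layers cannot do.

With symmetry, the closest results come from control theory. Li, Lin and Shen [8] give sufficient conditions for flows to approximate functions invariant under a transitive permutation group. Related theorems cover narrow convolutional networks [9] and transformers [10]. They hold in $L^p$, which disregards the null sets on which separation fails. Uniform approximation has to account for these sets, and they occur even for some 2-closed groups [11]. Other works control finitely many inputs, for generic equivariant systems [12] or for transformers [13]. Furuya, de Hoop and Peyré [14] obtain uniform approximation for transformers with an enlarged embedding dimension.

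A single channel is known to suffice for *separation* [15, 16]. Rosenbluth and Grohe [17] show that recurrent graph networks reach the message-passing limit on discrete inputs. To our knowledge, the uniform closure at fixed width has not been determined for general groups.

We borrow several ideas. Oscillating controls are used to produce Lie brackets in [18]. Shears and the dilation isotopy are standard in Andersén–Lempert theory [19]. Our stable subspaces are the balanced polydiagonals of coupled cell networks [20].

## 3 Preliminaries

### 3.1 Groups and Equivariance

A finite group $G$ acting on a finite set $X$ acts on the *permutation representation* $\mathbb R^X$. We write $V^G$ for the fixed vectors of a representation $V$, and $\operatorname{Aff}_G(V,W)$ for the equivariant affine maps. Products of vectors, and scalar functions of vectors, are taken entry by entry. A map $x\mapsto\psi(x)$ with $\psi\in\mathcal C(\mathbb R)$ is *point-wise*.

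To treat all input sizes together, we sometimes allow $X$ to be infinite. Then $\mathbb R^X$ denotes the bounded functions on $X$. We use the supremum norm and set
$$\|F\|_r=\sup_{\|x\|\le r}\|F(x)\|.$$
Closures refer to these seminorms. All maps are assumed bounded and uniformly continuous on bounded sets, so composition is continuous. *Lipschitz* means Lipschitz on bounded sets. *Smooth* means that all derivatives exist and are bounded on bounded sets.

### 3.2 Equivariant Neural Networks

The activation $\sigma$ is always continuous and non-polynomial. By [21], the functions $u\mapsto\sigma(w\cdot u+b)$ then span a dense subspace of $\mathcal C(\mathbb R^m)$.

We call $\sigma$ *regular* if it is $C^2$ and non-affine on some interval, or if it is a leaky ReLU with slope in $(0,1)$. Examples include tanh, the sigmoid, softplus, ELU, GELU and SiLU.

**Definition 1 (Layer spaces).** A *layer space* on $\mathbb R^X$ is a set
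$$M=\{x\mapsto Ax+c \mid A\in\lambda(M),\ c\in\beta(M)\}.$$
Here $\lambda(M)$ is a vector space of bounded operators containing the identity, and $\beta(M)\subseteq\mathbb R^X$ is a subspace containing $A\mathbf 1$ for every $A\in\lambda(M)$. Layers from $h$ channels to $h'$ channels are block matrices with entries in $M$. They form the space $M^{h\times h'}$.

**Definition 2 (Networks).** A *network* is a map $L_d\circ\sigma\circ\cdots\circ\sigma\circ L_1$ with affine layers $L_i$. A *residual network* is a composition of blocks $x\mapsto x+L'(\sigma(Lx))$.

**Example 3 (Full layers).** For a permutation representation $W$, the space $\operatorname{Aff}_G(W,W)$ is a layer space. With $G=S_n$, the choice $W=\mathbb R^n$ gives PointNets, and $W=(\mathbb R^n)^{\otimes k}$ gives invariant graph networks of order $k$.

**Example 4 (Local layers).** If $A\mathbf 1=\mathbf 1$, the maps $x\mapsto ax+bAx+c\mathbf 1$ form a layer space. When $A$ is a cyclic shift, these are convolutions with filter width two. When $A$ averages over the neighbors in a graph, they are message-passing layers.

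## 4 Universality in Narrow Neural Spaces

**Universality classes.** In [1], the depth is fixed and the number of channels is free. We exchange these roles.

**Definition 5.** For a layer space $M$, we consider three closures, each taken over all depths.

- The *narrow class* $\mathcal U^{\rm nar}(M)$ is the closure of the networks with all layers in $M$.
- The *residual class* $\mathcal U^{\rm res}(M)$ is the closure of the residual networks with $L,L'\in M$.
- The *wide class* $\mathcal U^{\rm wide}(M)$ is the closure of the networks $\mathbb R^X\to\mathbb R^X$ with layers in the spaces $M^{h\times h'}$.

For permutation representations $V,W,Z$, the class $\mathcal U^{\rm nar}(V,W,Z)$ is defined using full layers $V\to W\to\cdots\to W\to Z$. The class $\mathcal U^{\rm wide}(V,W,Z)$ allows any hidden representations $W\otimes\mathbb R^h$.

**On separation-constrained universality.** For a family $\mathcal F$ of functions, let $\rho(\mathcal F)$ be the set of pairs of points on which every member takes equal values. Let $\mathcal C_{\rho(\mathcal F)}$ be the continuous functions that take equal values on these pairs. A closed family is *separation-constrained universal* if it equals $\mathcal C_{\rho(\mathcal F)}$. By the Stone–Weierstrass theorem, every closed unital algebra has this property.

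Following [2], we apply these notions to a map $F:\mathbb R^X\to\mathbb R^X$ by viewing it as the function $(x,i)\mapsto F(x)_i$.

**Definition 6 (Stable subspaces).** Let $X$ be finite, and let $\mathcal B$ be a set of maps $\mathbb R^X\to\mathbb R^X$. A subspace $R\subseteq\mathbb R^X\times\mathbb R^X$ is *stable* if

- it consists of all vectors that are constant on the classes of some partition of $X\sqcup X$, and
- $(B(x),B(x'))\in R$ whenever $(x,x')\in R$ and $B\in\mathcal B$.

We write $\mathcal C_{\mathcal B}$ for the continuous maps $F$ such that $F\times F$ maps every stable subspace into itself.

The set $\mathcal C_{\mathcal B}$ contains $\mathcal B$ and all point-wise maps. It is closed under sums, compositions and limits. For the message-passing layers of Example 4, the smallest stable subspace containing $(x,x')$ is found by color refinement.

**Question 7.** Is separation the only constraint on deep networks of fixed width? Which fixed hidden representations approximate as much as infinitely wide ones?

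## 5 Main Results

The results of this section are proved in the Appendix.

### 5.1 A Stone–Weierstrass Theorem for Compositions

A narrow class need not be a vector space. We therefore begin with the directions in which it can move away from the identity.

**Definition 8 (Tangent classes).** A *closed semigroup* is a closed set $\mathcal S$ of maps $\mathbb R^X\to\mathbb R^X$ that contains the identity and is closed under composition. Its *tangent class* $T(\mathcal S)$ consists of the maps $F$ such that, for every $r$,
$$\inf_{\Phi\in\mathcal S}\|\Phi-\mathrm{id}-tF\|_r=o(|t|)\qquad\text{as }t\to0.$$
Both signs of $t$ are required. We call $\mathcal S$ *flexible* if $T(\mathcal S)$ contains all point-wise maps.

The flow of any Lipschitz field in $T(\mathcal S)$ can be approximated by $\mathcal S$ (Lemma 19). We write $DF[H]$ for the map $x\mapsto DF(x)\,H(x)$.

**Theorem 9.** *Let $\mathcal S$ be a flexible closed semigroup, with $X$ finite or infinite, and let $F,H\in T(\mathcal S)$.*

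1. *If $F$ and $H$ are Lipschitz, their entry-wise product $FH$ lies in $T(\mathcal S)$.*
2. *If $F$ and $H$ are smooth, then $DF[H]$ lies in $T(\mathcal S)$.*

The classical commutator formula gives only the difference $DH[F]-DF[H]$. Flexibility yields each term separately, as well as the product.

**Theorem 10.** *Let $X$ be finite and let $\mathcal S$ be a flexible closed semigroup. Suppose that $\mathcal B\subseteq T(\mathcal S)$ is a set of real-analytic maps with $\mathcal S\subseteq\mathcal C_{\mathcal B}$. Then*
$$T(\mathcal S)=\mathcal C_{\mathcal B}=\mathcal C_{\rho(\mathcal S)}.$$

The inclusion $\mathcal S\subseteq\mathcal C_{\mathcal B}$ holds whenever the networks are assembled from $\mathcal B$ and point-wise maps by sums and compositions. Thus $\mathcal B$ may consist of affine layers or of softmax attention blocks with arbitrary masks. The activation itself need not be analytic.

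It remains to check flexibility. Where $\sigma$ is $C^3$ and $\sigma'\ne0$, its *Schwarzian derivative* is
$$S\sigma=\frac{\sigma'''}{\sigma'}-\frac32\left(\frac{\sigma''}{\sigma'}\right)^2.$$

**Proposition 11.** *For every layer space $M$, the following are flexible closed semigroups whose tangent classes contain their layers:*

1. *$\mathcal U^{\rm res}(M)$, for every activation, including ReLU;*
2. *$\mathcal U^{\rm nar}(M)$, if $\sigma$ is a leaky ReLU or $S\sigma$ takes both signs;*
3. *$\mathcal U^{\rm nar}(M^{h\times h})$ with $h\ge2$, for every regular activation.*

*If $X$ is finite, each tangent class equals the corresponding wide class, and $\mathcal U^{\rm wide}(M)=\mathcal C_M$.*

GELU and SiLU satisfy condition 2: their Schwarzian is negative at $0$ and positive for large arguments.

Proposition 11 answers the question of [1] for residual networks. Each block is shallow and has a single channel, yet their compositions move along every field that a deep and infinitely wide network can approximate.

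### 5.2 Characterization of Universality Classes

Let $\mathrm{Diff}$ denote the smooth diffeomorphisms of $\mathbb R^X$.

**Theorem 12.** *Let $X$ be finite, let $\sigma$ be regular, and suppose that $\mathcal U^{\rm nar}(M)$ is flexible.*

1. *The class $\mathcal U^{\rm nar}(M)$ contains every $\Phi\in\mathrm{Diff}\cap\mathcal U^{\rm wide}(M)$ with $\Phi(0)=0$ and $D\Phi(0)=\mathrm{id}$. The same holds for $\mathcal U^{\rm res}(M)$ with any activation.*
2. *If $M=\operatorname{Aff}_G(W,W)$, the normalization is unnecessary for $\mathcal U^{\rm nar}(M)$. If moreover $\sigma$ is monotone, then*
$$\mathcal U^{\rm nar}(M)=\overline{\mathrm{Diff}\cap\mathcal U^{\rm wide}(M)}.\tag{1}$$
3. *If $M=\operatorname{Aff}_G(W,W)$ and $V\oplus Z$ embeds in $W$ as a linear representation, then $\mathcal U^{\rm nar}(V,W,Z)=\mathcal U^{\rm wide}(V,W,Z)$.*

When (1) holds, invertibility is the only price of narrowness. For all $V$ and $Z$, the class $\mathcal U^{\rm nar}(V,W,Z)$ is then the closure of the maps $L'\circ\Phi\circ L$, where $L,L'$ are equivariant affine maps and $\Phi$ is a diffeomorphism respecting separation.

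### 5.3 A Necessary and Sufficient Condition for Universality

The *visible part* $V'$ of $V$ is the sum of the irreducible subrepresentations of $V$ whose type occurs in $W$. By Schur's lemma, a network with hidden representation $W$ depends only on the component of its input in $V'$.

**Theorem 13.** *Let $G$ be a finite group, let $V$ and $W$ be nonzero permutation representations, and let $\sigma$ be regular and monotone. The following are equivalent:*

1. *$V'\oplus\mathbb R$ embeds in $W$ as a linear representation;*
2. *$\mathcal U^{\rm nar}(V,W,\mathbb R)=\mathcal U^{\rm wide}(V,W,\mathbb R)$;*
3. *$\mathcal U^{\rm nar}(V,W,\mathbb R)$ is separation-constrained universal.*

*The implications $1\Rightarrow2\Rightarrow3$ do not require monotonicity.*

Condition 1 can be checked from the characters of $V$ and $W$. Flexibility is not assumed.

## 6 The Landscape of Narrow Universality Classes

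### 6.1 Examples of Failure

At infinite width, all non-polynomial activations give the same class. With one channel, they do not.

**Proposition 14.** *Let $\sigma$ be $C^3$ with $\sigma'>0$. Then (1) holds for all $G$ and $W$ if and only if $S\sigma$ takes both signs. In particular, it fails for tanh, the sigmoid and softplus.*

*Proof.* Sufficiency follows from Proposition 11 and Theorem 12. For necessity, take $G=S_4$ and $W=\mathbb R^4$. For a vector with strictly monotone entries, put
$$\kappa(x)=\frac{(x_4-x_1)(x_3-x_2)}{(x_2-x_1)(x_4-x_3)}.$$
An interval diffeomorphism with negative Schwarzian increases this cross-ratio [22, §IV.1]. Composing with $u\mapsto\tanh(\delta u)/\delta$ and letting $\delta\to0$ shows that $\kappa(\sigma(x))\ge\kappa(x)$ if $S\sigma\le0$. Passing to the inverse gives the opposite inequality if $S\sigma\ge0$.

A layer has the form $x\mapsto ax+(b\sum_ix_i+c)\mathbf 1$. It preserves $\kappa$ if $a\ne0$, and it makes all entries equal if $a=0$. Hence all networks either collapse the input $(1,2,3,4)$ or move its cross-ratio weakly in one fixed direction. Point-wise diffeomorphisms lie in the wide class and move it in both directions, so (1) fails. The three listed activations have negative Schwarzian. ∎

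Cross-ratios play a similar role as constants of motion of coupled oscillators [23].

The next example shows that shallow blocks leave a trace at every depth, which becomes visible in first derivatives. It concerns the Jacobian determinant, from which a normalizing flow computes likelihoods.

**Proposition 15.** *Let $S_6$ act on the set $X$ of edges of $K_6$, with full layers and $\sigma=\tanh$. There is a polynomial field in the wide class whose flow, for small nonzero times, is a uniform limit on $\{\|x\|\le 2\}$ of compositions of flows of shallow networks. It is not a $C^1$ limit of such compositions, whatever their widths.*

*Proof.* The linear layers are spanned by $\mathrm{id}$, $\mathbf 1\mathbf 1^\top$ and the adjacency matrix $A$ of the line graph of $K_6$. Let $x$ be the indicator of a hexagon, and let $x'$ be the indicator of two disjoint triangles. Both have six nonzero entries and satisfy $Av=4\cdot\mathbf 1-2v$. So $R=\{(a\mathbf 1+bx,\,a\mathbf 1+bx')\}$ is stable.

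Equivariant matrices have constant diagonal. The shallow field $\sum_kB_k\sigma(A_kv+b_k)+c$ therefore has divergence
$$\sum_k\gamma_k\sum_i\sigma'(A_kv+b_k)_i,$$
where $\gamma_k$ is the diagonal entry of $A_kB_k$. This takes equal values on the two components of any pair in $R$. The flows preserve $R$, so Liouville's formula gives $\det D\Phi(x)=\det D\Phi(x')$ for every composition $\Phi$ of them.

Now put $g_1=Av$, $g_2=A(vg_1)$, $g_3=A(vg_2)$ and $F(v)=vg_3$. With $N=\operatorname{diag}(v)A$,
$$DF=\operatorname{diag}(g_3)+N\operatorname{diag}(g_2)+N^2\operatorname{diag}(g_1)+N^3.$$
The first three terms have equal traces at $x$ and $x'$. The last has trace $0$ at $x$ and $12$ at $x'$. So the flow of $F$ violates the identity between determinants for small nonzero times.

Uniform approximation follows from Theorem 10 and Lemma 19, applied to the closed semigroup generated by the shallow flows. Its tangent class contains the shallow fields, and hence, by [21], all point-wise maps and all layers. ∎

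Trace obstructions of this kind are known for Lie algebras of derivations [24].

### 6.2 Examples of Separation-Constrained Universality

**Corollary 16.** *Let $G\le S_n$ and let $\sigma$ be regular. Networks with hidden representation $\mathbb R^n\oplus\mathbb R$ approximate every invariant function that networks with hidden representations $\mathbb R^n\otimes\mathbb R^h$ approximate, for any $h$ and any depth. If $\sigma$ is monotone, no hidden representation of dimension at most $n$ has this property.*

For $G=S_n$, a PointNet with one channel and one global neuron thus approximates every continuous symmetric function. It has seven parameters per hidden layer. Likewise, for $k\ge3$ and $n\ge2$, Theorem 13 shows that a single-channel invariant graph network of order $k$ on $n\times n$ matrices is as expressive as an infinitely wide one.

Since Theorem 9 allows infinite $X$, one set of weights can serve inputs of all sizes.

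**Corollary 17.** *Let $\sigma$ be regular. Let $F$ be a mean-aggregation network as in Example 4, of any depth and width, with $c$ input and $c'$ output channels. For all $r,\varepsilon>0$, some network with $c+c'$ hidden channels is within $\varepsilon$ of $F$ on every finite graph without isolated vertices and all features bounded by $r$.*

**Corollary 18.** *Let $v(\xi,\mu)\in\mathbb R^c$ be globally Lipschitz in $\xi\in\mathbb R^c$ and in the probability measure $\mu$, for the $1$-Wasserstein distance. Consider the time-one map of*
$$\dot x_i=v\Big(x_i,\ \frac1n\sum_{j=1}^n\delta_{x_j}\Big),\qquad i=1,\dots,n.$$
*Compositions of residual attention blocks and residual token-wise perceptrons, with embedding dimension exactly $c$, approximate this map uniformly over all $n$ and all tokens in any given ball.*

## 7 Limitations

Our results are qualitative. The constructions nest several limits, and we give no useful bound on the depth. ReLU is covered for residual networks, but not for plain narrow ones. For equivariant outputs, the embedding condition of Theorem 12 is only shown to be sufficient. All of the arguments rely on point-wise activations.

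## 8 Conclusions

The failures found in [1] arise because shallow classes are not algebras. Composition restores the algebra structure among vector fields, even with a single channel. Separation then determines the tangent class, and one spare invariant direction is exactly what invariant universality requires.

Two questions remain open. The first is how much depth is needed to replace a given width. The second is to describe the $C^1$ closure, where Proposition 15 shows that further invariants appear.

## Appendix A. On Tangent Classes

Put $[F,H]=DH[F]-DF[H]$. Let $C_s^{F,H}$ be the map that follows the flows of $F$, $H$, $-F$ and $-H$, in this order, each for time $s$. For smooth fields, Taylor expansion gives
$$C_s^{F,H}=\mathrm{id}+s^2[F,H]+O(s^3)\tag{2}$$
uniformly on bounded sets.

**Lemma 19.** *Let $\mathcal S$ be a closed semigroup and let $T=T(\mathcal S)$.*

1. *$T$ is a closed vector space, contained in the closed span of $\mathcal S$.*
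2. *Let $F_t\in T$ for $0\le t\le1$, with $(t,x)\mapsto F_t(x)$ Lipschitz. The time-one map of $\dot x=F_t(x)$ is a uniform limit of elements of $\mathcal S$ on any set of initial points whose trajectories stay in a fixed ball.*
3. *The smooth elements of $T$ are closed under brackets.*
4. *If $\Psi$ and $\Psi^{-1}$ are smooth elements of $\mathcal S$ and $F\in T$, then $x\mapsto D\Psi(x)^{-1}F(\Psi(x))$ lies in $T$.*
5. *If $\mathcal S$ is flexible, it contains every increasing smooth point-wise diffeomorphism.*

*Proof.* (1) Closure under scalar multiples and limits follows from the definition. If $\Phi_t=\mathrm{id}+tF+o(t)$ and $\Psi_t=\mathrm{id}+tH+o(t)$ on the ball of radius $r+1$, then uniform continuity of $H$ gives $\Psi_t\circ\Phi_t=\mathrm{id}+t(F+H)+o(t)$ on the ball of radius $r$. Finally, $F$ is a limit of maps $(\Phi_t-\mathrm{id})/t$.

(2) Let the trajectories stay in the ball of radius $r$, and fix $\eta>0$. The family $\{F_t\}$ has a finite $\eta$-net for $\|\cdot\|_{r+1}$. So for every small enough step $h=1/m$ and every $t$, there is $\Psi_t\in\mathcal S$ with
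$$\|\Psi_t-\mathrm{id}-hF_t\|_{r+1}\le2\eta h.$$
Apply $\Psi_0,\Psi_h,\dots,\Psi_{1-h}$ in turn. As long as the distance $e_k$ to the true trajectory is at most $1$, it satisfies
$$e_{k+1}\le(1+Lh)e_k+2\eta h+Ch^2,$$
where $L$ and $C$ depend only on $r$ and the field. Hence $e_m\le e^L(2\eta+Ch)$ for small $\eta$ and $h$.

(3) By part 2, for Lipschitz $F,H\in T$ and small $s$, the map $C_s^{F,H}$ is a uniform limit of elements of $\mathcal S$ on a given ball. Apply (2) with $t=s^2$, and replace $F$ by $-F$ for negative $t$.

(4) Expand $\Psi^{-1}\circ(\mathrm{id}+tF+o(t))\circ\Psi$ to first order.

(5) The isotopy $(1-t)\,\mathrm{id}+t\psi$ has a smooth point-wise velocity field, so part 2 applies. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 9

Write $T=T(\mathcal S)$.

**Step 1: point-wise multipliers.** We show that $m(x)F(x)\in T$ for all $F\in T$ and $m\in\mathcal C(\mathbb R)$.

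Let $a:\mathbb R\to[-\frac12,\frac12]$ be smooth with compact support, and set
$$\psi_{\varepsilon,\theta}(u)=u+\varepsilon a(u)\sin(u/\varepsilon+\theta).$$
Its derivative is $1+a(u)\cos(u/\varepsilon+\theta)+O(\varepsilon)$, so it is an increasing diffeomorphism for small $\varepsilon$. By parts 4 and 5 of Lemma 19, $T$ contains
$$\frac{F(\psi_{\varepsilon,\theta}(x))}{\psi_{\varepsilon,\theta}'(x)}=\frac{F(x)}{1+a(x)\cos(x/\varepsilon+\theta)}+o(1).$$
The error tends to zero with $\varepsilon$, uniformly in $\theta$ and on bounded sets.

The left side depends continuously on $\theta$, so its average over $[0,2\pi]$ lies in $T$. The average of the main term is $F(x)/\sqrt{1-a(x)^2}$, which does not depend on $\varepsilon$. This field therefore lies in $T$.

On any compact interval, every smooth function with values in $(1,2/\sqrt3)$ has the form $1/\sqrt{1-a^2}$. Linear combinations and limits now give every $m$.

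**Step 2: products.** Let $F,H\in T$ be Lipschitz. By Step 1, $T$ contains the Lipschitz fields
$$F_\varepsilon(y)=\sqrt\varepsilon\cos(y/\varepsilon)F(y),\qquad H_\varepsilon(y)=\sqrt\varepsilon\sin(y/\varepsilon)H(y).$$
Fix $r$, and let $L$ bound the norms and Lipschitz constants of $F$ and $H$ on the ball of radius $r+1$. For $\|x\|\le r$, freeze the amplitudes at $x$:
$$\bar F(y)=\sqrt\varepsilon\cos(y/\varepsilon)F(x),\qquad \bar H(y)=\sqrt\varepsilon\sin(y/\varepsilon)H(x).$$
These fields are smooth, and
$$[\bar F,\bar H](y)=\big(\cos^2(y/\varepsilon)+\sin^2(y/\varepsilon)\big)F(x)H(x)=F(x)H(x).$$
By (2), $C_s^{\bar F,\bar H}(x)=x+s^2F(x)H(x)+O_\varepsilon(s^3)$, uniformly in $x$.

For small $s$, the path defining $C_s^{F_\varepsilon,H_\varepsilon}(x)$ stays within $4Ls\sqrt\varepsilon$ of $x$. Along this path, the true and frozen fields differ by at most $4L^2s\varepsilon$. The frozen fields have Lipschitz constant at most $L/\sqrt\varepsilon$. By Grönwall's inequality, the two endpoints differ by at most
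$$16L^2\varepsilon s^2\,e^{4sL/\sqrt\varepsilon}.$$
By Lemma 19(2), $C_s^{F_\varepsilon,H_\varepsilon}$ is a uniform limit of elements of $\mathcal S$ on the ball of radius $r$. Hence
$$\limsup_{s\to0}\ s^{-2}\inf_{\Phi\in\mathcal S}\|\Phi-\mathrm{id}-s^2FH\|_r\le16L^2\varepsilon.$$
The left side does not depend on $\varepsilon$, so it vanishes. Replacing $F$ by $-F$ gives the other sign. This proves part 1.

**Step 3: derivatives.** Let $F,H\in T$ be smooth, and put
$$P=\sin(x/\varepsilon+\theta),\qquad Y=DF[P],\qquad U=\varepsilon\cos(x/\varepsilon+\theta)H.$$
By Step 1 and Lemma 19(3), both $U$ and $Y=[P,F]+\varepsilon^{-1}\cos(x/\varepsilon+\theta)F$ lie in $T$. On bounded sets, $P$ and $Y$ are bounded independently of $\varepsilon$, while $U=O(\varepsilon)$. Therefore
$$DY[U]=DF\big[\cos^2(x/\varepsilon+\theta)H\big]+O(\varepsilon),\qquad DU[Y]=-PHY+O(\varepsilon).$$
By Step 2, $PHY\in T$. So $T$ contains
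$$[U,Y]-PHY=DF\big[\cos^2(x/\varepsilon+\theta)H\big]+O(\varepsilon).$$
Add the cases $\theta=0$ and $\theta=\pi/2$, and let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 10

Let $\mathcal A$ be the set of smooth elements of $T=T(\mathcal S)$. By Theorem 9, it is a unital algebra of functions on $\mathbb R^X\times X$. Fix a pair $p=(x,x')$ and put
$$R_p=\{(H(x),H(x'))\mid H\in\mathcal A\}.$$
This is a unital subalgebra of $\mathbb R^{X\sqcup X}$, so it consists of the vectors constant on the classes of a partition. It contains $p$, because $\mathrm{id}\in\mathcal A$.

We claim that $R_p$ is stable. Let $B\in\mathcal B$ and $H_1,H_2,\ldots\in\mathcal A$. Differentiating $D^kB[H_1,\dots,H_k]$ along $H_{k+1}$ gives
$$D^{k+1}B[H_1,\dots,H_{k+1}]+\sum_{j=1}^kD^kB\big[H_1,\dots,DH_j[H_{k+1}],\dots,H_k\big].$$
By Theorem 9(2) and induction on $k$, every field $D^kB[H_1,\dots,H_k]$ lies in $\mathcal A$.

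Thus, for $v\in R_p$, all derivatives at $t=0$ of the analytic curve $t\mapsto(B\times B)(p+tv)$ lie in $R_p$. The whole curve then lies in $R_p$. Every point of $R_p$ has the form $p+v$, which proves the claim.

If $F\in\mathcal C_{\mathcal B}$, then $(F(x),F(x'))\in R_p$ for every $p$. So $F$ takes equal values at any two points that $\mathcal A$ does not separate. By the Stone–Weierstrass theorem, $F\in\overline{\mathcal A}\subseteq T$.

Lemma 19(1) gives $T\subseteq\mathcal C_{\rho(\mathcal S)}$. Finally, $\mathcal C_{\mathcal B}$ is defined by equalities of the form $F(x)_i=F(x')_j$, all of which hold on $\mathcal S$. Hence $\mathcal C_{\rho(\mathcal S)}\subseteq\mathcal C_{\mathcal B}$, and the three sets coincide. ∎

### B.3 Proof of Proposition 11

**Residual networks.** The tangent class contains the constants in $\beta(M)$ and every field $A\sigma(ax+b\mathbf 1)$ with $A\in\lambda(M)$. By [21], it contains $A\psi(x)$ for all continuous $\psi$. This includes the point-wise maps and the linear parts of the layers.

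**Narrow networks.** Choose $b$ at which $\sigma$ is differentiable with $\sigma'(b)\ne0$, and put
$$\tau_\varepsilon(u)=\frac{\sigma(b+\varepsilon u)-\sigma(b)}{\varepsilon\sigma'(b)}.$$
Then $\tau_\varepsilon\to\mathrm{id}$. If $\tau_\varepsilon$ is inserted between two networks, its affine parts are absorbed by the adjacent layers. So the narrow class is a closed semigroup containing $M$ and $\sigma$. Its tangent class $T$ contains $M$, since $\mathrm{id}+tM\subseteq M$. For flexibility, it suffices to find all powers $x^k$ in $T$.

If $\sigma$ is $C^3$ near $b$, Taylor expansion gives
$$\tau_{-\varepsilon}\circ\tau_\varepsilon(u)=u+\tfrac13\varepsilon^2\,S\sigma(b)\,u^3+o(\varepsilon^2).$$
If $S\sigma$ takes both signs, then $x^3\in T$. The identities $[\mathbf 1,x^3]=3x^2$ and $[x^2,x^k]=(k-2)x^{k+1}$ give all other powers.

For a leaky ReLU with slope $\alpha$, we argue as in [6]. We have $\sigma^{-1}(u)=-\sigma(-u)/\alpha$. By induction on the number of breakpoints, every increasing piecewise linear function with slopes in $\alpha^{\mathbb Z}$ is a composition of copies of $\sigma$ and affine maps. Such functions approximate every increasing continuous function on a compact interval. This includes $u+tu^k$ for small $t$.

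**Two or more channels.** Leaky ReLU is already covered. For any other regular activation, choose $b$ with $\sigma'(b)\sigma''(b)\ne0$. Then
$$\tau_\varepsilon(u)=u+\varepsilon\,\frac{\sigma''(b)}{2\sigma'(b)}\,u^2+o(\varepsilon),\tag{3}$$
so $x^2\in T$.

Let $x_1,x_2$ be two channels, and let $f\partial_a$ denote the field equal to $f$ in channel $a$ and zero elsewhere. Bracketing $x_1\partial_1$ with $x^2$ gives $x_1^2\partial_1$. We use three identities:
$$\begin{aligned}
[x_1^2\partial_1,\ x_1^k\partial_2]&=k\,x_1^{k+1}\partial_2,\\
[x_2\partial_1,\ x_1^k\partial_2]&=k\,x_1^{k-1}x_2\partial_2-x_1^k\partial_1,\\
[x_1^2\partial_1,\ x_1^kx_2\partial_2]&=k\,x_1^{k+1}x_2\partial_2.
\end{aligned}$$
The first gives every $x_1^k\partial_2$. The second, with $k=2$, gives $x_1x_2\partial_2$. The third then gives every $x_1^kx_2\partial_2$, and the second gives every $x_1^k\partial_1$. Summing over channels yields $x^k$.

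**The wide class.** For finite $X$, Theorem 10 identifies each tangent class with $\mathcal C_M$, or with $\mathcal C_{M^{h\times h}}$ in part 3.

By induction on layers, each channel of a wide network lies in $\mathcal C_M$. Conversely, by [21] a wide layer approximates the identity, so wide networks can be padded, composed and added. Thus $\mathcal U^{\rm wide}(M)$ is a closed vector space containing $\mathcal U^{\rm res}(M)$. By Lemma 19(1), it contains $\mathcal C_M$. ∎

### B.4 Proof of Theorem 12

(1) Put $\Phi_t(x)=\Phi(tx)/t$ and $\Phi_0=\mathrm{id}$. This is a smooth family of diffeomorphisms. Stable subspaces are linear, so $\Phi_t$ and $\partial_t\Phi_t$ lie in $\mathcal C_M$.

Let $R$ be stable. The homeomorphism $\Phi_t\times\Phi_t$ maps $R$ onto a closed subset of $R$. By invariance of domain this subset is also open in $R$, so it equals $R$. Hence $\Phi_t^{-1}\in\mathcal C_M$.

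The velocity field $\partial_t\Phi_t\circ\Phi_t^{-1}$ is therefore smooth and lies in $\mathcal C_M$, which is the tangent class by Theorem 10. Lemma 19(2) gives the claim.

(2) Every $\Phi\in\mathrm{Diff}\cap\mathcal U^{\rm wide}(M)$ is equivariant. So $L(x)=\Phi(0)+D\Phi(0)x$ is an invertible layer, and part 1 applies to $L^{-1}\circ\Phi$.

Conversely, every layer is a limit of invertible layers, and a monotone activation is a limit of smooth diffeomorphisms of $\mathbb R$. These replacements turn a narrow network into an element of $\mathrm{Diff}\cap\mathcal C_M$. This proves (1).

(3) Let $\iota_V,\iota_Z$ be the embeddings, and choose equivariant left inverses $\pi_V,\pi_Z$ with $\pi_V\iota_Z=0$ and $\pi_Z\iota_V=0$. Let $f$ be a wide network whose activation has been replaced by a smooth approximation. The map
$$\Phi=\mathrm{id}+\iota_Z\circ f\circ\pi_V$$
lies in $\mathcal C_M$ and has inverse $\mathrm{id}-\iota_Z\circ f\circ\pi_V$. By part 2 it lies in the narrow class, and $f=\pi_Z\circ\Phi\circ\iota_V$. ∎

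### B.5 Proof of Theorem 13

**$1\Rightarrow2$.** Let $W=\mathbb R^X$ and $M=\operatorname{Aff}_G(W,W)$. Let $\mathbf 1_1,\dots,\mathbf 1_\ell$ be the indicators of the orbits of $X$. Since $0\ne V^G\subseteq V'$, condition 1 gives $\ell\ge2$. Write
$$x=\sum_js_j\mathbf 1_j+z,$$
where $z$ lies in the space $W_0$ of vectors with mean zero on every orbit. Equivariant linear maps preserve the decomposition $W=W^G\oplus W_0$. Every linear map of $W^G$ is equivariant.

Let $\mathfrak p$ be the Lie algebra of polynomial fields in the tangent class of $\mathcal U^{\rm nar}(M)$. It contains $M$. It also contains $x^2$, by (3) or by Proposition 11(2). By parts 2 and 4 of Lemma 19, it is preserved by linear changes of coordinates on $W^G$ with positive determinant.

*Step 1: splitting the square.* The field $\mathbf 1_jx^2=[\mathbf 1_jx,x^2]$ lies in $\mathfrak p$. Put $z_j=\mathbf 1_jz$, and let $q_j(z)$ be the mean of $z^2$ on the $j$-th orbit. Then $\mathbf 1_jx^2$ is the sum of
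$$Q_0^j=s_j^2\mathbf 1_j+2s_jz_j,\qquad Q_1^j=z_j^2-q_j\mathbf 1_j,\qquad Q_2^j=q_j\mathbf 1_j.$$
Bracketing with the linear field $x\mapsto z$ multiplies these three fields by $0$, $1$ and $2$. So each of them lies in $\mathfrak p$.

The identity $[Q_0^1,s_1^k\mathbf 1_2]=k\,s_1^{k+1}\mathbf 1_2$ shows that $s_1^k\mathbf 1_2\in\mathfrak p$ for all $k$. After a change of coordinates, $\omega^ke\in\mathfrak p$ for every $e\in W^G$ and every invariant linear form $\omega$ with $\omega(e)=0$.

*Step 2: an algebra of shears.* Let $\mathcal J$ be the space of polynomials $f(z)$ such that $fe\in\mathfrak p$ for one, and hence every, nonzero $e\in W^G$. It contains $1$ and each $q_j$.

Take $e,e'\in W^G$ and $\omega$ with $\omega(e)=0$ and $\omega(e')=1$. For $f,g\in\mathcal J$,
$$[fe',\omega^{k+1}e]=(k+1)f\omega^ke,\qquad [ge',f\omega e]=fg\,e.$$
So $\mathcal J$ is an algebra. Put $\mathcal K=\mathcal J[s_1,\dots,s_\ell]$. Powers of linear forms span all polynomials, so the first identity also gives
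$$he\in\mathfrak p\quad\text{for every }h\in\mathcal K\text{ that is constant in the direction }e.\tag{4}$$

If a field $B\in\mathfrak p$ depends only on $z$ and takes values in $W_0$, then $[B,fe]=Df[B]\,e$. Thus $\mathcal J$ is closed under differentiation along $Q_1^j$ and along the equivariant linear maps of $W_0$, including $z\mapsto z_j$. By the decomposition in Step 1, $\mathcal K$ is closed under differentiation along $x^2$ and along every field in $M$.

*Step 3: $\mathcal K$ separates as much as wide networks.* Suppose that $\mathcal K$ does not separate $x$ and $x'$. Call a pair *reachable* if it is obtained from $(x,x')$ by finitely many flows of fields in $M\cup\{x^2\}$. Each flow is applied to both components, for any positive or negative time for which it exists.

Then $\mathcal K$ separates no reachable pair. Indeed, along each flow, the difference between the two values of $h\in\mathcal K$ is analytic in time, and all its derivatives vanish initially by Step 2.

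Choose a reachable $u\in\mathbb R^{X\sqcup X}$ with as many distinct entries as possible. Let $R$ be the space of vectors constant on the level sets of $u$. It is spanned by the powers $u^k$ with $k\ge0$. Every reachable pair near $u$ lies in $R$, since a small perturbation merges no distinct entries and, by maximality, splits no equal ones.

The flow of $x^2$ takes $u$ to
$$u_t=\frac{u}{1-tu}=\sum_{k\ge1}t^{k-1}u^k.$$
Follow it by a short flow of $A\in\lambda(M)$. This shows that $(A\times A)u_t\in R$ for small $t$, so $(A\times A)u^k\in R$ for all $k\ge1$. Constant fields show that $(c,c)\in R$ for every $c\in W^G$, which covers the biases and the case $k=0$. So $R$ is stable.

All the flows preserve $R$. Reversing the path from $(x,x')$ to $u$ gives $(x,x')\in R$.

Since $s_j\in\mathcal K$, the two components of $u_t$ have equal orbit means. The same then holds for every $u^k$, and thus for every pair in $R$. On the inputs $x$ and $x'$, each hidden channel of a wide network forms a pair in $R$. The last layer reads only orbit means, so the two outputs agree. The Stone–Weierstrass theorem now gives
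$$\mathcal U^{\rm wide}(W,W,\mathbb R)\subseteq\overline{\mathcal K}.\tag{5}$$

*Step 4: conclusion.* Let $\iota:V\to W$ be the projection onto $V'$ followed by the embedding. Let $e\in W^G$ span the additional trivial summand. Choose an invariant linear form $y$ with $y(e)=1$ and $y\circ\iota=0$.

Every equivariant affine map $V\to W$ factors through $\iota$. By (5), every wide network on $V$ is therefore a limit of functions $h\circ\iota$ with $h\in\mathcal K$. Replacing $h(x)$ by $h(x-y(x)e)$ keeps it in $\mathcal K$, leaves $h\circ\iota$ unchanged, and makes it constant in the direction $e$.

By (4) and Lemma 19(2), the time-one flow $\Phi(x)=x+h(x)e$ lies in $\mathcal U^{\rm nar}(M)$. Hence $h\circ\iota=y\circ\Phi\circ\iota$ lies in $\mathcal U^{\rm nar}(V,W,\mathbb R)$.

**$2\Rightarrow3$.** The outputs of two wide invariant networks can be copied into constant channels. One further layer then approximates their product. So the wide class is a closed unital algebra, as in [2].

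**$3\Rightarrow1$.** Let $A_1,\dots,A_m$ be a basis of the equivariant linear maps $V\to W$, and put
$$q(v)=\sum_{k=1}^m\|A_kv\|_2^2.$$
By [21], $q$ lies in the closed span of the narrow networks with one hidden layer. It therefore respects the separation relation of the narrow class. It is also positive definite on $V'$.

Suppose that condition 1 fails. We show that every narrow network $f$ satisfies
$$\min_{v\in V',\ \|v\|=1}f(v)\le f(0).\tag{6}$$
This inequality passes to limits and excludes $q$.

If $V'$ does not embed in $W$, the linear part of the first layer vanishes on a unit vector of $V'$, and (6) follows.

Otherwise, the failure of condition 1 means that $\dim V^G=\dim W^G=\ell$. On $V^G$, the network is then an ordinary perceptron with input dimension $\ell$ and width $\ell$, and we argue as in [4]. Approximate its hidden affine maps by invertible ones, its last layer by a nonconstant one, and $\sigma$ by a homeomorphism. The resulting function is an open map $V^G\to\mathbb R$, so its minimum over the unit ball is attained on the sphere. Passing to the limit gives (6). ∎

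### B.6 Proofs of the Corollaries

**Corollary 16.** The first statement follows from Theorem 13 with $W=V\oplus\mathbb R$. For the second, let $\dim W\le n$. If $V'\ne V$, all networks ignore some direction. If $V'=V$, condition 1 fails and (6) holds. In both cases $\|x\|_2^2$ is not approximated, although wide first-order networks approximate it. ∎

**Corollary 17.** Let $X$ be the disjoint union of the vertex sets of all the graphs, and let $A$ be the block-diagonal averaging operator, which has norm one. Put $h=c+c'$. By Proposition 11(3), $\mathcal U^{\rm nar}(M^{h\times h})$ is flexible.

By Theorem 9, the smooth part of its tangent class is closed under products and under application of linear layers. Approximate the activation of $F$ by a polynomial, obtaining a network $\tilde F$. By induction on layers, every channel of $\tilde F$, placed in any of the $h$ available channels, lies in the tangent class. So does the field $(x,y)\mapsto(0,\tilde F(x))$.

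Its time-one flow sends $(x,0)$ to $(x,\tilde F(x))$. Lemma 19(2) approximates this flow in the supremum norm over $X$, and hence on all graphs at once. ∎

**Corollary 18.** Take $X=\bigsqcup_n[n]\times[c]$. Attention with zero queries computes the mean over tokens. Consider the closed semigroup generated by these residual attention blocks and the residual token-wise perceptrons. By [21], its tangent class contains all token-wise maps, so it is flexible.

By Theorem 9, the tangent class contains every field whose coordinates are polynomials in $x_i$ and in the moments $\frac1n\sum_jx_j^\alpha$. For a closed ball $B$, such polynomials separate the points of the compact space $B\times\mathcal P(B)$. They therefore approximate $v$ uniformly there.

So the field defined by $v$ lies in the tangent class. It is globally Lipschitz in the supremum norm, and Lemma 19(2) applies. ∎
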